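# Almost Sure Rates of Regularized Least Squares for the Functional Linear Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a bounded predictor, effective dimension $O(\lambda^{-\theta})$ and noise of finite variance, regularized least squares has excess prediction risk of order $n^{-1/(1+\theta)}$ in probability. We ask for its rate along a single growing sample. For $\theta<1/2$ we show that a factor $(\log n)^\gamma$ is lost, and we find $\gamma$ exactly. It is $1$ for the standard regularization parameter, $1/(1+\theta)$ for the best of all estimators linear in the responses, and $(1-\theta)/(1+\theta)$ for the best data-dependent parameter. Hold-out attains the last rate, and no monotone spectral algorithm improves on it. Nothing is lost if $\theta\ge1/2$, if bounded kurtosis replaces boundedness, or if the Huber loss is used.

**Key words:** Regularized least squares, Functional linear regression, Almost sure convergence, Linear estimator, Finite variance

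**AMS classification:** 62J05, 62G20, 60F15

## 1 Introduction

When curves are recorded one after another, a regression fit is recomputed many times from the same growing sample. A bound that holds with high probability at each fixed sample size need not hold for the whole sequence of fits. We study this difference for the functional linear model

$$Y=\int_{\mathbb I}X(t)\beta_0(t)\,dt+\epsilon. \tag{1}$$

Here $\mathbb I=[0,1]$, and $X$ is a centered random element of $\mathcal L^2=L^2(\mathbb I)$ with $\mathbb E\|X\|^2<\infty$. The noise $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$. The slope $\beta_0$ belongs to a reproducing kernel Hilbert space $\mathcal H_K$, which has a continuous kernel $K$ and is dense in $\mathcal L^2$.

Let $(X_m,Y_m)$, $m\ge1$, be independent copies of $(X,Y)$. The regularized least squares estimator is

$$\beta_{n,\lambda}=\arg\min_{\beta\in\mathcal H_K}\Big\{\frac1n\sum_{m=1}^n(Y_m-\langle X_m,\beta\rangle)^2+\lambda\|\beta\|_K^2\Big\}. \tag{2}$$

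Write $L_K$ for the integral operator of $K$ and $L_C$ for the covariance operator of $X$, and put $T=L_K^{1/2}L_CL_K^{1/2}$. The excess prediction risk of $\beta$ is $R(\beta)=\|L_C^{1/2}(\beta-\beta_0)\|^2$. Tong and Ng [13] assumed that

$$\|L_K^{1/2}X\|\le\kappa\quad\text{almost surely} \tag{3}$$

and that, for some $0<\theta\le1$,

$$D(\lambda):=\operatorname{Tr}\big((T+\lambda I)^{-1}T\big)\le c\lambda^{-\theta},\qquad\lambda>0. \tag{4}$$

With $\rho_n=n^{-1/(1+\theta)}$, they proved that $R(\beta_{n,\rho_n})$ is at most a constant times $\delta^{-2}(\log\frac4\delta)^4\rho_n$ with confidence $1-\delta$. The factor $\delta^{-2}$ comes from assuming only a finite noise variance. Because of it, summing the bound over $n$ does not even give almost sure convergence.

What is the almost sure rate under these same assumptions? We say that an estimator *attains* $r_n$ if its excess risk is $O(r_n)$ almost surely in every model satisfying (3) and (4). The implied constant may be random and may depend on the model. The rate is *exact* for a class of estimators if some member attains it and no member attains any sequence that is $o(r_n)$.

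Our main result is that for $0<\theta<1/2$ the exact rates are as follows.

| Estimators | Exact almost sure rate |
|---|---|
| Scheme (2) with $\lambda=\rho_n$ | $\rho_n\log n$ |
| All estimators linear in $Y_1,\dots,Y_n$ | $\rho_n(\log n)^{1/(1+\theta)}$ |
| Scheme (2), or any monotone spectral algorithm, with data-dependent tuning | $\rho_n(\log n)^{(1-\theta)/(1+\theta)}$ |

The lower bounds hold even for predictors with uniformly bounded paths. They describe these estimators and not the model itself, since the regularized Huber estimator attains $\rho_n$. The restriction on $\theta$ is also sharp: for $\theta\ge1/2$, scheme (2) attains $\rho_n$.

Section 2 fixes the notation and the classes of estimators. Section 3 proves the upper and lower bounds and compares them with earlier work. Section 4 concludes.

## 2 The Regularization Model

### 2.1 Preliminaries

Logarithms are to base 2, and $N_j=2^j$. The sign $\lesssim$ hides a constant independent of the running indices. The three rates in the table are

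$$r_{n,d}=\rho_n(\log n)^{1-\frac{d\theta}{1+\theta}},\qquad d=0,1,2.$$

Put $Z=L_K^{1/2}X$, so that $T=\mathbb E(Z\otimes Z)$. We exclude the trivial case $T=0$. Let $\{\varphi_k\}$ be an orthonormal basis of eigenfunctions of $T$, with eigenvalues $\tau_k$. Define

$$T_n=\frac1n\sum_{m\le n}Z_m\otimes Z_m,\qquad S_n=\sum_{m\le n}\epsilon_mZ_m,\qquad g_n=\frac{S_n}n.$$

We use the norms $\|f\|_\lambda=\|(T+\lambda I)^{1/2}f\|$ and $|f|_\lambda=\|(T+\lambda I)^{-1/2}f\|$, and the quantity

$$\Delta_n(\lambda)=\|(T+\lambda I)^{-1/2}(T-T_n)(T+\lambda I)^{-1/2}\|_{op}.$$

Both $|f|_\lambda$ and $\Delta_n(\lambda)$ are nonincreasing in $\lambda$, and $\mathbb E|Z|_\lambda^2=D(\lambda)$.

### 2.2 The Formulation

The map $L_K^{1/2}$ is an isometry from $\mathcal L^2$ onto $\mathcal H_K$. Writing $\beta_0=L_K^{1/2}f_0$ and $\beta_{n,\lambda}=L_K^{1/2}f_{n,\lambda}$, we have

$$f_{n,\lambda}-f_0=(T_n+\lambda I)^{-1}(g_n-\lambda f_0),\qquad R(\beta_{n,\lambda})=\|T^{1/2}(f_{n,\lambda}-f_0)\|^2.$$

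Let $e=\lambda(T+\lambda I)^{-1}f_0$ and $A(\lambda)=\|T^{1/2}e\|^2$. Then $A(\lambda)\le\|e\|_\lambda^2\le\lambda\|f_0\|^2$, and

$$f_{n,\lambda}-f_0=-e+(T_n+\lambda I)^{-1}\big(g_n-(T-T_n)e\big).$$

If $\Delta_n(\lambda)\le1/2$, then $\|(T_n+\lambda I)^{-1}g\|_\lambda\le2|g|_\lambda$ for all $g$. In that case

$$R(\beta_{n,\lambda})\le3A(\lambda)+12|g_n|_\lambda^2+12\Delta_n(\lambda)^2\lambda\|f_0\|^2, \tag{5}$$

$$\|f_{n,\lambda}-f_0\|\le2\lambda^{-1/2}|g_n|_\lambda+2\|f_0\|. \tag{6}$$

We consider three kinds of estimators.

A *linear estimator* has the form $\hat\beta_n=\sum_{m\le n}Y_mw_{n,m}$, where the weights $w_{n,m}\in\mathcal L^2$ are measurable functions of $X_1,\dots,X_n$. The weights may depend on the laws of $X$ and $\epsilon$, but not on $\beta_0$.

A *monotone spectral estimator* has the form

$$\beta_{n,F}=L_K^{1/2}F(T_n)T_n^{+}\Big(\frac1n\sum_{m\le n}Y_mZ_m\Big),$$

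where $T_n^+$ is the pseudoinverse and $F:[0,\infty)\to[0,1]$ is nondecreasing. Scheme (2) corresponds to $F(s)=s/(s+\lambda)$. Iterated Tikhonov regularization, gradient flow and spectral cut-off are also of this form.

The *hold-out estimator* $\beta_n^{ho}$ is defined for $2N_j\le n<4N_j$. Its candidates are those $\beta_{N_j,2^{-q}}$, $1\le q\le j$, whose $\mathcal H_K$ norm is at most $j$. It selects a candidate with the least squared error on observations $N_j+1,\dots,2N_j$, and returns $0$ if there is no candidate. It does not use $\theta$.

## 3 The Analysis

We work with integral operators, as in [2, 13]. The first step is standard and shows that the design alone causes no loss. Fix $\nu$ with $1/(1+\theta)<\nu<1$.

**Theorem 3.1.** *Under (3), almost surely*

$$\sup_{\lambda\ge n^{-\nu}}\Delta_n(\lambda)=O\big(n^{-(1-\nu)/2}\log n\big).$$

We use the operator Bernstein inequality of Minsker [8], in the form given in the appendix of [3].

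**Theorem 3.2.** *Let $\xi_1,\dots,\xi_n$ be independent copies of a random self-adjoint Hilbert–Schmidt operator $\xi$. Suppose that $\|\xi\|_{op}\le M$ and $\mathbb E\xi^2\preceq V$, where $V\neq0$ is of trace class. For $0<\delta\le1/2$, put $s=\log(2/\delta)\log(6\operatorname{Tr}V/\|V\|_{op})$. With confidence $1-\delta$,*

$$\Big\|\frac1n\sum_{m\le n}\xi_m-\mathbb E\xi\Big\|_{op}\le C_0\Big(\frac{Ms}n+\sqrt{\frac{\|V\|_{op}s}n}\Big),$$

*where $C_0$ is an absolute constant.*

**Proof of Theorem 3.1:** By monotonicity we may take $\lambda=n^{-\nu}$. Apply Theorem 3.2 to $\xi=(T+\lambda I)^{-1/2}(Z\otimes Z)(T+\lambda I)^{-1/2}$, with $M=\kappa^2/\lambda$, $V=MT(T+\lambda I)^{-1}$ and $\delta=n^{-2}$. Then $\|V\|_{op}\le M$ and $s=O((\log n)^2)$. The Borel–Cantelli lemma gives the claim. □

For the noise term we need a maximal inequality that requires only two moments.

**Theorem 3.3.** *Let $x\ge\sigma^2ND(\lambda)$ and $W=\epsilon^2|Z|_\lambda^2/x$. Then*

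$$\mathbb P\Big(\max_{n\le N}|S_n|_\lambda^2>3x\Big)\le\frac{2\sigma^2N}x+N\,\mathbb E\min\{1,W^2\}. \tag{7}$$

**Proof:** Put $\xi_m=\epsilon_m(T+\lambda I)^{-1/2}Z_m$ and $W_m=\|\xi_m\|^2/x$. Then

$$|S_n|_\lambda^2=x\sum_{m\le n}W_m+U_n,\qquad U_n=2\sum_{m<m'\le n}\langle\xi_m,\xi_{m'}\rangle.$$

The sequence $U_n$ is a martingale, and

$$\mathbb EU_N^2\le2N^2\sigma^4\sum_k\frac{\tau_k^2}{(\tau_k+\lambda)^2}\le2N^2\sigma^4D(\lambda)\le2\sigma^2Nx.$$

Doob's inequality gives $\mathbb P(\max_{n\le N}U_n>x)\le2\sigma^2N/x$. Since $N\mathbb EW\le1$, truncation at $1$ and Chebyshev's inequality give

$$\mathbb P\Big(\sum_{m\le N}W_m>2\Big)\le N\mathbb P(W>1)+N\mathbb E\big(W^2\mathbf 1_{W\le1}\big).$$

Adding the two estimates proves (7). □

Because $\mathbb EZ=0$, this proof also applies to uncentered noise that is independent of $X$ and has second moment at most $\sigma^2$.

To estimate the last term of (7), define

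$$G(s)=\mathbb E\min\{s,\epsilon^4/s\},\qquad h_j=\sup\{G(s):2^{\theta j/2}\le s\le4^j\}.$$

Note that $G\le\sigma^2$, and so $h_j\le\sigma^2$.

**Theorem 3.4.** *We have $\sum_jh_j/j<\infty$. Moreover, assume (3) and (4), and let $\lambda_j\ge\rho_{N_j}$ and $u_j\ge1$ be deterministic sequences with*

$$\sum_j\lambda_j^\theta<\infty,\qquad\sum_jh_j/u_j<\infty.$$

*Then almost surely*

$$\max_{N_{j-1}<n\le N_j}|g_n|_{\lambda_j}^2=O\big(u_j\lambda_j^{-\theta}/N_j\big).$$

**Proof:** Summing two geometric series inside the expectation gives

$$\sum_{k\in\mathbb Z}G(2^k)\le4\sigma^2. \tag{8}$$

Also $G(s)\le2G(2^k)$ for $2^k\le s\le2^{k+1}$. Hence, for $j\ge4/\theta$,

$$h_j\le2\sum_{\theta j/4\le k\le2j}G(2^k). \tag{9}$$

A given $k$ occurs here only for $k/2\le j\le4k/\theta$, and the sum of $1/j$ over this range is bounded in $k$. This proves the first assertion.

For the second, apply (7) with $N=N_j$, $\lambda=\lambda_j$ and

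$$x=x_j=c\sigma^2u_jN_j\lambda_j^{-\theta}. \tag{10}$$

The first term of (7) is at most $2\lambda_j^\theta/c$, which is summable. Given $Z\ne0$, put $s=x_j/|Z|_{\lambda_j}^2$. Since $|Z|^2_{\lambda_j}\le\kappa^2/\lambda_j$ and $\lambda_j\ge1/N_j$, we have $s\ge c\sigma^2\kappa^{-2}N_j^\theta\ge2^{\theta j/2}$ for large $j$. Treating $s\le4^j$ and $s>4^j$ separately, we get

$$\mathbb E\big(\min\{1,W^2\}\mid Z\big)=\frac{G(s)}s\le\frac{h_j|Z|_{\lambda_j}^2}{x_j}+\sigma^24^{-j}.$$

So the second term of (7) is at most $h_j/(\sigma^2u_j)+\sigma^22^{-j}$, which is also summable. The Borel–Cantelli lemma completes the proof. □

We can now prove the three upper bounds.

**Theorem 3.5.** *Under (3) and (4), the following hold almost surely.*

*(a) With $\lambda=\rho_n$, $R(\beta_{n,\lambda})=O(r_{n,0})$.*

*(b) With $\lambda=(\log n/n)^{1/(1+\theta)}$, $R(\beta_{n,\lambda})=O(r_{n,1})$.*

*(c) $\inf_{\lambda>0}R(\beta_{n,\lambda})=O(r_{n,2})$ and $R(\beta_n^{ho})=O(r_{n,2})$.*

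**Proof:** For (a) and (b), let $\lambda_j$ be the value of the parameter at $n=N_j$, and take $u_j=j$ in Theorem 3.4. Then $u_j\lambda_j^{-\theta}/N_j$ equals $r_{N_j,0}$ in case (a) and $r_{N_j,1}$ in case (b). Both claims follow from (5), Theorem 3.1 and the monotonicity of $|g_n|_\lambda$.

For (c), we regularize as heavily as the given slope allows. Put $r_j=r_{N_j,2}$. Let $\lambda_j$ be the largest integer power of $2$ in $[r_j,2j^2r_j]$ such that $A(\lambda_j)\le2\|f_0\|^2r_j$. It exists because the power of $2$ in $[r_j,2r_j)$ qualifies. We claim that

$$\sum_jr_j/\lambda_j<\infty. \tag{11}$$

The indices with $\lambda_j>j^2r_j$ contribute a finite amount. Every other index satisfies $A(2\lambda_j)>2\|f_0\|^2r_j$, which forces $f_0\ne0$. Since $r_{j+1}/r_j$ has a limit below $1$, we have $\sum_{j:r_j<y}r_j\lesssim y$ uniformly in $y>0$. Group the remaining indices by the value $2\lambda_j=2^{-q}$. Their contribution is then at most a constant times

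$$\sum_{q\in\mathbb Z}2^qA(2^{-q})=\sum_k\langle f_0,\varphi_k\rangle^2\sum_{q\in\mathbb Z}\frac{2^{-q}\tau_k}{(2^{-q}+\tau_k)^2}\le4\|f_0\|^2.$$

This proves (11).

Now take $u_j=j^{1-\theta}(\lambda_j/r_j)^\theta$. The inequality between weighted arithmetic and geometric means gives

$$\sum_j\frac{h_j}{u_j}\le(1-\theta)\sum_j\frac{h_j}j+\theta\sigma^2\sum_j\frac{r_j}{\lambda_j}<\infty.$$

Also $u_j\lambda_j^{-\theta}/N_j=r_j$. By Theorems 3.1 and 3.4, together with (5) and (6), almost surely

$$R(\beta_{n,\lambda_j})=O(r_j),\qquad\|\beta_{n,\lambda_j}\|_K=O(1),\qquad N_{j-1}<n\le N_j. \tag{12}$$

This proves the first part of (c). It also shows that $\beta_{N_j,\lambda_j}$ is a hold-out candidate for all large $j$.

Condition on the first $N_j$ observations. For a candidate $\beta=L_K^{1/2}(f_0+v)$, the mean validation error differs by a term independent of $\beta$ from

$$\hat R(\beta)=\frac1{N_j}\sum_{N_j<m\le2N_j}\big(\langle Z_m,v\rangle^2-2\epsilon_m\langle Z_m,v\rangle\big).$$

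This variable has mean $R(\beta)$ and variance at most $(\kappa^2\|v\|^2+4\sigma^2)R(\beta)/N_j\lesssim j^2R(\beta)/N_j$. By Chebyshev's inequality, the bound

$$|\hat R(\beta)-R(\beta)|\le\tfrac12\big(R(\beta)+j^5/N_j\big)$$

fails with probability $O(j^{-3})$. There are at most $j$ candidates, so almost surely the bound holds for all of them once $j$ is large. Consequently

$$R(\beta_n^{ho})\le3R(\beta_{N_j,\lambda_j})+2j^5/N_j,\qquad 2N_j\le n<4N_j,$$

and (12) completes the proof. □

We turn to the lower bounds. Let $(\mu_k,\psi_k)$ be the eigenpairs of $L_K$. We assume that

$$\mu_k\ge c_0k^{-a}\quad\text{for some } c_0>0 \text{ and } 1<a<1/\theta-1. \tag{13}$$

Such kernels exist for every $\theta<1/2$. An example is $K(s,t)=2\sum_kk^{-a}\sin(\pi ks)\sin(\pi kt)$, for which the predictor constructed below is a random sinusoid of bounded amplitude.

**Theorem 3.6.** *Let $0<\theta<1/2$, let $K$ satisfy (13), and let $\delta_n>0$ tend to zero. For each $d\in\{0,1,2\}$ there are a symmetric noise of finite variance and a centered predictor, bounded in $\mathcal L^2$ and satisfying (3) and (4), with the following property.*

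*(a) If $d=0$ and $\beta_0=0$, then almost surely*

$$\limsup_n\frac{R(\beta_{n,\rho_n})}{\delta_nr_{n,0}}=\infty.$$

*(b) If $d=1$, then for every linear estimator there is $\beta_0\in\mathcal H_K$ such that, with positive probability,*

$$\limsup_n\frac{R(\hat\beta_n)}{\delta_nr_{n,1}}=\infty.$$

*(c) If $d=2$, there is $\beta_0$ with $\|\beta_0\|_K\le1$ such that almost surely*

$$\limsup_{n\in\{2,4,8,\dots\}}\frac{\inf_FR(\beta_{n,F})}{\delta_nr_{n,2}}=\infty,$$

*where the infimum is over all nondecreasing $F:[0,\infty)\to[0,1]$.*

**Proof:** One construction serves all three cases. It arranges that errors of a single size $t_l$ can spoil the fit at about $\log t_l$ different sample sizes.

*Step 1: the noise.* Put $\omega=1+1/\theta$ and $\alpha=(1/\theta-1-a)/3$. Choose integers $M_1\ge2$ and $M_{l+1}>2M_l$ such that

$$\sum_{i\ge M_1}2^{-\alpha i}<1,\qquad\delta_n\le4^{-l}\ \text{ for all }n\ge M_l.$$

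In particular $M_l\ge2^l$. Let $t_l=2^{(\omega-\alpha)M_l/2}$, and let $\epsilon$ be symmetric with

$$\mathbb P(|\epsilon|>t)=\min\Big\{1,\sum_{l:\,t_l>t}\frac{2^{-l}}{t_l\,t}\Big\},\qquad t>0. \tag{14}$$

Then $\mathbb E\epsilon^2=\int_0^\infty2t\,\mathbb P(|\epsilon|>t)\,dt\le2$.

*Step 2: the predictor.* For $i\ge0$, let $B_i=\{k:2^i\le k<2^{i+1}\}$ and $b_i=2^{-i/\theta}$. Let $J_l$ be the set of integers in $[M_l,(1+\alpha/\omega)M_l)$, and let $J=\bigcup_lJ_l$. The sets $J_l$ are disjoint and nonadjacent, and $\alpha M_l/\omega\le|J_l|\le M_l$.

For $i\in J_l$, let $n_i$ be the least power of $2$ that is at least $M_l^d2^{\omega i}$. Put

$$y_i=2^{-l}M_l^{1-d}b_i,\qquad p_i=\frac{2^it_l^2}{32^2n_i^2y_i},\qquad\chi_i=\frac{2^{-l}n_ip_i}{t_l^2}.$$

Since $2^{\omega i}b_i=2^i$, the product $n_iy_i$ lies between $2^{i-l}M_l$ and twice that number. Hence $1/(2048M_l)\le\chi_i\le1$, and

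$$\sum_{i\in J}\chi_i=\infty. \tag{15}$$

Since $\log n_i\lesssim M_l$, we have $r_{n_i,d}\lesssim M_l^{1-d}b_i=2^ly_i$. Together with $\delta_{n_i}\le4^{-l}$, this gives

$$\frac{y_i}{\delta_{n_i}r_{n_i,d}}\to\infty\quad\text{as }i\to\infty\text{ in }J. \tag{16}$$

For $i\in J_l$ we also have $2^{-2\alpha i}\le t_l^22^{-\omega i}\le2^{-\alpha i}$, and therefore

$$i^{-3}2^{-2\alpha i}\lesssim p_i\le2^{-\alpha i}.$$

For $i\notin J$, put $p_i=c_12^{-\alpha i}$, where $c_1>0$ is chosen so that $\sum_{i\ge0}p_i=1$.

Draw an index $k$, giving each element of $B_i$ probability $2^{-i}p_i$. With an independent symmetric sign, set

$$X=\pm\sqrt{\frac{2^ib_i}{p_i\mu_k}}\,\psi_k,\qquad\text{so that}\qquad Z=\pm\sqrt{\frac{2^ib_i}{p_i}}\,\psi_k\qquad(k\in B_i).$$

By (13), $\|X\|^2\lesssim(1+i)^32^{-\alpha i}$. Thus $X$ is bounded and (3) holds. Moreover $T\psi_k=b_i\psi_k$ for $k\in B_i$, and $b_i\le(k/2)^{-1/\theta}$, which gives (4). We denote by $k_m$ the index drawn for $X_m$.

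The operator $T_n$ is diagonal in the basis $\{\psi_k\}$. At $n=n_i$, write $\hat\tau_k$ for its diagonal entries. For large $i\in J$ we have $b_{i+1}\ge n_i^{-\nu}$. Theorem 3.1, applied at $\lambda=b_i$ and $\lambda=b_{i+1}$, shows that almost surely

$$\max_{k\in B_i}|\hat\tau_k/b_i-1|\to0,\qquad\max_{k\in B_{i+1}}|\hat\tau_k/b_{i+1}-1|\to0. \tag{17}$$

*Step 3: large errors recur.* Let $E_m$ be the event that $k_m\in B_i$ and $|\epsilon_m|>t_l/2$ for some $l$ and some $i\in J_l$ with $n_i/2<m\le n_i$. These events are independent. By (14) and (15),

$$\sum_m\mathbb P(E_m)\ge\frac12\sum_{i\in J}\chi_i=\infty.$$

So almost surely there are infinitely many $i\in J$ for which such an observation exists. For each of them take the first such $m$. Its contribution to $\langle S_{n_i},\psi_{k_m}\rangle$ has modulus at least

$$\frac{t_l}2\sqrt{2^ib_i/p_i}=16n_i\sqrt{b_iy_i}.$$

Condition on all the $X_m$ and all the $|\epsilon_m|$. By symmetry, $\langle S_{n_i},\psi_{k_m}\rangle$ itself has at least this modulus with conditional probability at least $1/2$. Different blocks $B_i$ involve the signs of disjoint sets of observations, so these events are conditionally independent. Hence, almost surely, for infinitely many $i\in J$,

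$$|\langle g_{n_i},\psi_k\rangle|\ge16\sqrt{b_iy_i}\quad\text{for some }k\in B_i. \tag{18}$$

*Step 4: proof of (a).* Here $\rho_{n_i}\le b_i$. For large $i$ satisfying (18), relation (17) gives

$$R(\beta_{n_i,\rho_{n_i}})\ge b_i\frac{\langle g_{n_i},\psi_k\rangle^2}{(\hat\tau_k+\rho_{n_i})^2}\ge y_i.$$

Now (a) follows from (16).

*Step 5: proof of (c).* Put $z_i=\sqrt{y_i/b_i}$, so that $z_i^2=2^{-l}/M_l$ on $J_l$. Take

$$f_0=\sum_{i\in J}z_i\psi_{2^{i+1}}.$$

Then $\|f_0\|\le1$, and $|\langle f_0,\psi_k\rangle|\le z_i$ whenever $i\in J$ and $k\in B_i$. For $k'=2^{i+1}$, Chebyshev's inequality gives

$$\mathbb P\big(|\langle g_{n_i},\psi_{k'}\rangle|>b_{i+1}z_i/4\big)\lesssim\frac1{n_iy_i}\le2^{-i}.$$

Combine this with (17) and (18). Almost surely, for infinitely many $i\in J$, there is $k\in B_i$ such that

$$\frac{|\langle g_{n_i},\psi_k\rangle|}{\hat\tau_k}\ge8z_i,\qquad\frac{|\langle g_{n_i},\psi_{k'}\rangle|}{\hat\tau_{k'}}\le\frac{z_i}2,\qquad0<\hat\tau_{k'}<\hat\tau_k.$$

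Fix such an $i$ and any $F$. The $k$-th coordinate of $L_K^{-1/2}\beta_{n_i,F}$ is

$$F(\hat\tau_k)\big(\langle f_0,\psi_k\rangle+\langle g_{n_i},\psi_k\rangle/\hat\tau_k\big),$$

and the same formula holds for $k'$.

If $F(\hat\tau_k)\ge1/2$, the error in coordinate $k$ is at least $4z_i-z_i/2$, so the excess risk is at least $y_i$. Otherwise $F(\hat\tau_{k'})<1/2$. Then coordinate $k'$ of the estimator is at most $3z_i/4$, whereas that of $f_0$ is $z_i$. The excess risk is then at least $b_{i+1}z_i^2/16=2^{-1/\theta}y_i/16$. Both bounds are uniform in $F$, so (16) proves (c).

*Step 6: proof of (b).* Put $\eta_n=\sqrt{\delta_nr_{n,1}}$. Suppose that a linear estimator satisfies $R(\hat\beta_n)=O(\eta_n^2)$ almost surely for every $f_0$. With $v_{n,m}=L_C^{1/2}w_{n,m}$, we have $R(\hat\beta_n)=\|V_n+Q_nf_0\|^2$, where

$$V_n=\sum_{m\le n}\epsilon_mv_{n,m},\qquad Q_nf=\sum_{m\le n}\langle Z_m,f\rangle v_{n,m}-T^{1/2}f.$$

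Taking $f_0=0$ gives

$$\sup_{n\ge2}\|V_n\|/\eta_n<\infty\quad\text{almost surely.} \tag{19}$$

It follows that $\Phi(f)=\sup_{n\ge2}\|Q_nf\|/\eta_n$ is almost surely finite for each $f$.

The sets $\{f:\mathbb P(\Phi(f)>s)\le1/16\}$, $s=1,2,\dots$, cover $\mathcal L^2$. They are closed, by lower semicontinuity of $\Phi$ and Fatou's lemma. By Baire's theorem one of them contains a ball. Since $\Phi$ is subadditive and absolutely homogeneous, there is $s_0$ such that $\mathbb P(\Phi(f)>s_0)\le1/8$ for all unit vectors $f$.

As $d=1$, we have $b_i\ge y_i$. By (16), for large $i\in J$ each $k\in B_i$ therefore satisfies

$$\|Q_{n_i}\psi_k\|\le\sqrt{b_i}/2 \tag{20}$$

with probability at least $7/8$. Let $I_i=\{m\le n_i:k_m\in B_i\}$. Let $\Omega_i$ be the event that $|I_i|\le4n_ip_i$ and that (20) holds for at least half of the $k\in B_i$. This event depends only on the predictors. Two applications of Markov's inequality give $\mathbb P(\Omega_i)\ge1/2$ for large $i\in J$.

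Inequality (20) forces $\sum_{m\le n_i:\,k_m=k}\|v_{n_i,m}\|\ge\frac12\sqrt{2^{-i}p_i}$. Thus, on $\Omega_i$ with $i\in J_l$,

$$\sum_{m\in I_i}\|v_{n_i,m}\|\ge\frac14\sqrt{2^ip_i}=\frac{8n_ip_i\sqrt{y_i}}{t_l}.$$

The terms not exceeding $\sqrt{y_i}/t_l$ contribute at most half of the right-hand side. To each remaining term apply (14) with $t=\sqrt{y_i}/\|v_{n_i,m}\|<t_l$. On $\Omega_i$ this yields

$$\sum_{m\in I_i}\mathbb P\big(|\epsilon_m|\,\|v_{n_i,m}\|>\sqrt{y_i}\ \big|\ X_1,X_2,\dots\big)\ge\min\{1,4\chi_i\}\ge\chi_i. \tag{21}$$

The series $\sum_{i\in J}\chi_i\mathbf 1_{\Omega_i}$ diverges with positive probability. Otherwise it would be bounded on an event of probability at least $3/4$, and integrating over that event would contradict (15).

The sets $I_i$ are disjoint, so all the events in (21) are conditionally independent. The second Borel–Cantelli lemma and (16) now give

$$\mathbb P\Big(\sup_{n\ge2}\max_{m\le n}|\epsilon_m|\,\|v_{n,m}\|/\eta_n=\infty\Big)>0. \tag{22}$$

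Lévy's inequality [7, Proposition 2.3] states that finitely many independent symmetric random vectors $\xi_m$ in a separable Banach space satisfy

$$\mathbb P\big(\max_m\|\xi_m\|>s\big)\le2\,\mathbb P\Big(\Big\|\sum_m\xi_m\Big\|>s\Big).$$

Apply it, conditionally on the predictors, to $\xi_m=(\epsilon_mv_{n,m}/\eta_n)_{2\le n\le N}$ with the maximum norm, setting $v_{n,m}=0$ for $m>n$. Take expectations, let $N\to\infty$, and then let $s\to\infty$. This shows that (22) contradicts (19). □

Theorems 3.5 and 3.6 establish the table in Section 1. Since Theorem 3.6(c) holds along powers of $2$, the rate $r_{n,2}$ is exact for the hold-out estimator as well.

Finally, we show that the range of $\theta$, the assumption on the predictor and the square loss are each needed for the logarithms to appear. Recall the condition of Cai and Yuan [1]:

$$\mathbb E\langle X,f\rangle^4\le c_2\big(\mathbb E\langle X,f\rangle^2\big)^2,\qquad f\in\mathcal L^2. \tag{23}$$

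**Theorem 3.7.** *Assume (4). The excess risk is almost surely $O(\rho_n)$ for each of the following estimators.*

*(a) The estimator $\beta_{n,\rho_n}$, if (3) holds and $\theta\ge1/2$.*

*(b) The estimator $\beta_{n,\rho_n}$, if (23) holds and $\theta<1$.*

*(c) Scheme (2) with $\lambda=\rho_n$ and with the square replaced by the Huber loss, if (3) holds. With $j=\lceil\log n\rceil$, this loss is $y^2$ for $|y|\le j$ and $2j|y|-j^2$ otherwise.*

**Proof:** Take $\lambda_j=\rho_{N_j}$, and take $x_j$ as in (10) with $u_j=1$. The first term of (7) is summable in $j$. If the second is summable too, then $|g_n|_{\rho_n}^2=O(\rho_n)$ almost surely.

(a) Both $L_C^{1/2}$ and $L_K^{1/2}$ are Hilbert–Schmidt, so their product is of trace class. Thus $\sum_k\sqrt{\tau_k}<\infty$. The second term of (7) is at most $N_j\mathbb EW=\lambda_j^\theta D(\lambda_j)/c$, and

$$\sum_j\lambda_j^\theta D(\lambda_j)\le\sum_k\sum_j\frac{\sqrt{\lambda_j}\,\tau_k}{\lambda_j+\tau_k}\lesssim\sum_k\sqrt{\tau_k}.$$

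The claim follows from (5) and Theorem 3.1.

(b) By (23) and Minkowski's inequality, $\mathbb E|Z|_\lambda^4\le c_2D(\lambda)^2$. Applying Jensen's inequality conditionally on $\epsilon$, we bound the second term of (7) by

$$N_j\,\mathbb E\min\{1,c_2\sigma^{-4}\epsilon^4N_j^{-2}\}\lesssim G(2^j).$$

This is summable by (8). Doob's inequality in the Hilbert–Schmidt norm gives

$$\mathbb P\Big(\max_{N_{j-1}<n\le N_j}\Delta_n(\lambda_j)>\tfrac12\Big)\le\frac{16c_2D(\lambda_j)^2}{N_j}\lesssim N_j^{-\frac{1-\theta}{1+\theta}}.$$

So almost surely (5) applies for all large $n$, and the claim follows.

(c) Let $\tilde g_n$ be $g_n$ with each error clipped to $[-j,j]$. For the clipped noise, $W\le j^2\kappa^2/(\lambda_jx_j)\lesssim j^2N_j^{-\theta}$ and $N_j\mathbb EW\le1$. The second term of (7) is therefore summable. So, with $\lambda=\rho_n$, there is a constant $C_1>0$ such that almost surely, for large $n$,

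$$|\tilde g_n|_\lambda+\sqrt\lambda\|f_0\|\le C_1\sqrt\lambda.$$

Let $T_n'=n^{-1}\sum_{m\le n}\mathbf 1_{|\epsilon_m|\le2\sigma}Z_m\otimes Z_m$, whose mean is at least $\frac34T$. Theorem 3.1, applied to $\mathbf 1_{|\epsilon|\le2\sigma}Z$, gives $T_n'+\lambda I\succeq\frac12(T+\lambda I)$ for large $n$.

Let $\Psi(f)$ be the Huber objective at $L_K^{1/2}f$. The loss is convex, and it is quadratic on $[-j,j]$. For $\kappa\|v\|\le j-2\sigma$ we therefore have

$$\begin{aligned}\Psi(f_0+v)-\Psi(f_0)&\ge\langle v,(T_n'+\lambda I)v\rangle-2\langle\tilde g_n-\lambda f_0,v\rangle\\&\ge\tfrac12\|v\|_\lambda^2-2C_1\sqrt\lambda\,\|v\|_\lambda.\end{aligned}$$

On the ellipsoid $\|v\|_\lambda=5C_1\sqrt\lambda$ we have $\|v\|\le5C_1$, so for large $n$ this bound applies and is positive. By convexity the minimizer lies inside the ellipsoid. Its excess risk is thus at most $25C_1^2\rho_n$. □

We now compare these results with earlier work. The closest upper bound is that of Mourtada and Rosasco [10], which gives $\mathbb ER(\beta_{n,\rho_n})=O(\rho_n)$ under (3) and (4) and so improves the confidence factor of [13] to $\delta^{-1}$. Along powers of $2$, their general bound and Markov's inequality give the first two rates in our table with any strictly larger power of $\log n$. The new content of Theorems 3.5 and 3.6 is the endpoint in these two cases, the third rate, and all three lower bounds.

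Better confidence bounds are known for noise satisfying a Bernstein condition [2, 3] and, by the work of Mollenhauer, Mücke, Meunier and Gretton [9], for noise with at least three moments. These results do not cover finite variance, and the phenomenon found here belongs to that boundary. Indeed, if $\mathbb E\epsilon^2\log(2+|\epsilon|)<\infty$, then (9) gives $\sum_jh_j<\infty$, and Theorem 3.4 applies with $u_j=1$.

Lai, Robbins and Wei [6] studied strong consistency of least squares in finite dimension. Han and Wellner [5] showed that heavy-tailed noise can slow down least squares over general function classes, already in probability. In our examples the rate in probability remains $O(\rho_n)$, and the loss appears only along the sequence.

Several of our tools are classical. The splitting into a diagonal sum and a martingale in Theorem 3.3 is familiar from the study of integrated squared errors [4]. The category argument in Step 6 is Banach's principle. Regularized Huber regression for functional data was analyzed in [11], and Theorem 3.7(c) is included to complete the comparison.

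## 4 Concluding Remarks

Under (3), (4) and finite noise variance, almost sure convergence separates procedures that have the same rate in probability. Linear estimators are asymptotically minimax in mean over Sobolev ellipsoids in Gaussian white noise [12]. Here, for $\theta<1/2$, every linear estimator has a slower worst-case almost sure rate than regularized least squares tuned by hold-out, which is in turn slower than the Huber estimator. Conditions (3) and (23) also separate: they give the same rate in probability, but only (23) guarantees it almost surely.

We assumed throughout that the noise is independent of the predictor, and the bound $\sum_jh_j/j<\infty$ concerns a single noise law. We have not determined the exact rates when only the conditional variance is bounded.
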